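\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\N}{\mathcal N}
\newcommand{\E}{\mathcal E}
\newcommand{\RR}{\mathcal R}
\newcommand{\DD}{\mathcal D}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\rank}{rank}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1}}

\title{On Bounded-Recall Feedback Nash Equilibria in\\
Discrete-Time LQ Games: A Linear Folk Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An infinite-horizon linear-quadratic (LQ) game may have several feedback Nash
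equilibria (FNEs), and finite-horizon approximation selects at most one. We ask
how many outcomes there are to select from when the players also remember a
fixed number of past states and inputs. Such a record changes neither the
input--output behavior of the system nor the finite-horizon strategies. We prove
three results. First, assume that the system is controllable and that the costs
satisfy a detectability condition and two rank conditions, one of which expresses
a conflict of interest. Then almost every stabilizing gain is the exact outcome
of a stationary, linear, stabilizing and subgame-perfect equilibrium with bounded
recall, provided that the discount factors equal one or are sufficiently close to
one, depending on the gain. The recall is polynomial in the dimensions and does
not depend on the gain. Second, some exceptions are unavoidable. Without
discounting, players with identical costs can only obtain the optimal gain, and
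two players who disagree about the best gain cannot obtain a minimizer of a
positively weighted sum of their costs. Third, every equilibrium that uses the
record makes the matrix inverted in the coupled Riccati iteration singular. The
existence proof uses large off-path gains, for which we give no bound.
\end{abstract}

\section{Introduction}

The feedback Nash equilibrium (FNE) is the usual solution concept for
linear-quadratic (LQ) dynamic games. Over an infinite horizon, stationary linear
FNEs correspond to stabilizing solutions of coupled algebraic Riccati equations
\cite{BO,Monti}. These equations are hard to solve, and they can have many
solutions even when the state is scalar \cite{CBZ}. Recent work therefore
approaches them through finite horizons. Huang et al.~\cite{HYMM} give conditions
under which the Riccati iteration with zero terminal cost converges, and they
bound the cost error of the resulting finite-horizon strategies. Salizzoni et
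al.~\cite{SHK,SHNK} study how terminal costs and receding horizons select among
equilibria.

The significance of a selection depends on the set from which it is made. The
input/output/state (i/o/s) formulation of \cite{HYMM} raises a question about
this set. There the costs involve only inputs and outputs, so the state is a
modeling choice. A data-driven player, for instance, works with a record of past
signals. Over a finite horizon this makes no difference to the FNEs \cite{HYCM}.
The second example of \cite{HYMM}, which has infinitely many FNEs, suggests that
the infinite horizon behaves differently. If the output coefficients of its
underlying scalar game are set to zero, the state becomes irrelevant to the
costs. Yet equilibria with nonzero gains survive: their closed-loop multipliers
solve $2\delta f^2-3\delta a_0f+1=0$, which has two roots in $(0,1)$ for the
values $\delta=0.99$ and $a_0=0.95$ used there. That example relies on a slow
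mode and on large cross weights. We ask what happens in an ordinary game when the
only addition to the state is a finite record of the past.

It is classical that memory creates additional Nash equilibria in LQ games
\cite[Chapter~6]{BO}, but the equilibria of that theory need not be subgame
perfect. Linear incentive strategies can support cooperation, and their
credibility is then a separate restriction \cite{MZ}. Folk theorems for repeated
and stochastic games \cite{FM,Dutta} do give subgame perfection, and for repeated
games they are available with bounded recall \cite{HO,BCS}. Their strategies
identify a deviator and switch to a punishment phase. A linear strategy cannot
switch, and it must answer opposite deviations with opposite responses.
Continuous nonlinear strategies can sustain cooperation \cite{FS}, whereas
subgame-perfect reactions to the rival's last action alone are trivial in duopoly
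\cite{Stanford}. We know of no folk theorem for strategies that are at once
linear, stationary and of bounded recall.

We prove such a theorem for games that satisfy Condition~\ref{cond} below and have
discount factors equal or close to one. There is a single realization of the
system, obtained by adding delay states, in which almost every stabilizing gain is
the outcome of a stationary linear FNE. These equilibria withstand all deviations
from all states. No cross weights on the controls are needed when the players
have equally many inputs, and an arbitrarily small conflict of interest can
suffice. We then show that the theorem cannot cover all games or all gains. The
obstruction comes from bounded recall: in an example, a gain that no linear
bounded-recall equilibrium produces is sustained by an unstable auxiliary state.
Finally, we explain why finite-horizon methods see none of these equilibria. The
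invertibility that makes the Riccati map well defined already forces an
equilibrium to ignore the record.

Section~\ref{sec:pre} sets up the game. Section~\ref{sec:main} states the results,
Section~\ref{sec:ex} works out an example, and Section~\ref{sec:con} lists what
remains open. Appendix~\ref{app:traj} develops the tools, and
Appendices~\ref{app:generic}--\ref{app:limits} give the longer proofs.

\section{Preliminaries: LQ Game in i/o/s Form with Bounded Recall}
\label{sec:pre}

\paragraph{Basic Notations}
We write $\col$ for vertical stacking and $\spec F$ for the set of eigenvalues of
$F$. Transposes are never conjugated. The ring of real rational functions with no
pole in $|z|\le1$ is $\RR$, and $X^\sim(z):=X(1/z)^\top$. A square polynomial
matrix is \emph{unimodular} if its inverse is polynomial. A property is
\emph{generic} if it holds outside a proper algebraic subset.

\paragraph{Game Setup}
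The players are $\N=\{1,\dots,N\}$ with $N\ge2$. Player $i$ chooses
$u^i_t\in\R^{m_i}$. We put $u_t=\col(u^1_t,\dots,u^N_t)\in\R^m$ and number the
players so that $\mu:=m_1=\max_im_i$. As in \cite{HYMM}, with time starting at
zero,
\begin{equation}\label{eq:game}
x_{t+1}=Ax_t+Bu_t,\quad y_t=Cx_t+Du_t,\quad
J^i=\frac12\sum_{t=0}^\infty(\delta^i)^t\bigl[y_t^\top Q^iy_t+u_t^\top R^iu_t\bigr].
\end{equation}
Here $x_t\in\R^n$, $B=[B^1,\dots,B^N]$, $D=[D^1,\dots,D^N]$,
$R^i=\diag(R^{i1},\dots,R^{iN})$, $Q^i\succeq0$, $R^{ij}\succeq0$,
$R^{ii}\succ0$ and $\delta^i\in(0,1]$. Deleting $B^i$ from $B$ gives $B^{-i}$.
States and past inputs are public.

For a recall length $\tau$, define
\[
\xi_t=\col(x_t,\,x_{t-1},u_{t-1},\,\dots,\,x_{t-\tau},u_{t-\tau}).
\]
Then $\xi_{t+1}=\hat A\xi_t+\hat Bu_t$ and $y_t=\hat C\xi_t+Du_t$ is another
realization of \eqref{eq:game}. Its additional modes are unobservable and equal
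to zero.

\begin{definition}[Equilibrium with bounded recall]
Let $u_t=\hat K\xi_t$, where $\hat F=\hat A+\hat B\hat K$ is Schur stable.
\begin{enumerate}
\item The profile is an \emph{FNE with recall $\tau$} if, from every $\xi_0$, no
player lowers its cost by changing its own rows of $\hat K$ in a way that
preserves stability. This is the definition of \cite{HYMM}, applied to the
extended realization.
\item It is \emph{perfect} if, from every $\xi_0$, no player lowers its cost by
any input sequence whatever, while the others keep their feedbacks. A perfect
profile is an FNE, and it is subgame perfect among all history-dependent
strategies.
\item Its \emph{outcome} is $K\in\R^{m\times n}$ if $u_t=Kx_t$ for all $t$
whenever play starts with an empty record, that is, from $\xi_0=\col(x_0,0)$.
\end{enumerate}
\end{definition}

\paragraph{Coupled Riccati Equations}
The cost matrices $P^i$ of an FNE satisfy
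\begin{equation}\label{eq:are}
H(P)\hat K=g(P),\qquad
P^i=(\hat C+D\hat K)^\top Q^i(\hat C+D\hat K)+\hat K^\top R^i\hat K
+\delta^i\hat F^\top P^i\hat F;
\end{equation}
see \cite{Monti} or Step~1 of Appendix~\ref{app:limits}. The $(i,j)$ block of
$H(P)$ is $(D^i)^\top Q^iD^j+\delta^i(\hat B^i)^\top P^i\hat B^j$, plus $R^{ii}$
if $i=j$. The $i$th block of $g(P)$ is
$-(D^i)^\top Q^i\hat C-\delta^i(\hat B^i)^\top P^i\hat A$. The Riccati iteration
solves the first equation for the gain and uses the second to update $P$.

\section{Infinite-Horizon LQ Game and Its Equilibrium Outcomes}
\label{sec:main}

Our assumptions concern exponential motions of the system. Let $(A,B)$ be
controllable. For $\lambda\in\C$, the complex spaces
\[
\E_\lambda=\{(x,u):\lambda x=Ax+Bu\},\qquad
\E^\lambda=\{(x,u):x=\lambda(Ax+Bu)\}
\]
both have dimension $m$. The stage cost of player $i$ defines the bilinear form
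\[
c^i\bigl((x,u),(x',u')\bigr)=(Cx+Du)^\top Q^i(Cx'+Du')+u^\top R^iu'.
\]
Let $\Pi^i(\lambda)$ be its $m\times m$ matrix on $\E_\lambda\times\E^\lambda$, in
bases common to all players. This is the Popov function of player $i$. At
$\lambda=0$ we use real bases. If $A$ is invertible, we may take
\begin{equation}\label{eq:pi0}
\Pi^i(0)=(D-CA^{-1}B)^\top Q^iD+R^i.
\end{equation}

\begin{condition}\label{cond}
The pair $(A,B)$ is controllable, and the following hold.
\begin{enumerate}
\item[(i)] Detectability: for $i\in\N$ and $0<|\lambda|\le1$, no nonzero
$(x,u)\in\E^\lambda$ satisfies both $Q^i(Cx+Du)=0$ and $R^iu=0$.
\item[(ii)] Rank: $\rank\Pi^i(\lambda)\ge\mu$ for $i\in\N$ and $|\lambda|<1$.
\item[(iii)] Conflict: there are $G_0\in\R^{m\times\mu}$ and
$E_i\in\R^{\mu\times m_i}$ such that the matrices $\Pi^i(0)G_0$ have rank $\mu$
and pairwise different ranges, and
\begin{equation}\label{eq:conflict}
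\det\bigl[\Pi^1(0)G_0E_1,\ \dots,\ \Pi^N(0)G_0E_N\bigr]\ne0.
\end{equation}
\end{enumerate}
\end{condition}

\subsection{Sufficient Parameter Conditions}

Part (i) holds if $R^i\succ0$ and $(A,Q^iC)$ is detectable. It also holds,
whatever the cross weights, if $D=0$, $C^\top Q^iC\succ0$ and $B^{-i}$ has full
column rank. When all $m_i$ are equal, \eqref{eq:conflict} implies the rest of
(iii). For single-input players with $D=0$ and $A$ invertible, (ii) says that no
$\Pi^i(\lambda)$ is the zero matrix, and (iii) says that the $N\times N$ matrix
$(R^{ij})$ is nonsingular. Part (iii) fails when all costs are identical, because
$\mu<m$. The next result shows that such failures are exceptional.

\begin{proposition}[The rank conditions are generic]\label{prop:generic}
Suppose that $A$ is invertible, every pair $(A,B^{-i})$ is controllable, and
Condition~\ref{cond}(i) holds. Then Condition~\ref{cond} holds for almost every
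choice of positive definite weights $R^{ij}$. If all $m_i$ are equal, it holds for
almost every choice of $R^{11},\dots,R^{NN}$, with the cross weights fixed and
possibly zero.
\end{proposition}

Appendix~\ref{app:generic} contains the proof.

\sub\section{A Linear Folk Theorem}

For a stabilizing gain $K$, let $F=A+BK$, and let $\frac12x_0^\top P^i_Kx_0$ be
the undiscounted cost of player $i$ under $u=Kx$. Define
\[
\Gamma^i=D^\top Q^i(C+DK)+R^iK+B^\top P^i_KF\in\R^{m\times n}.
\]
Thus $\Gamma^ix$ is the marginal cost to player $i$ of changing all current inputs
at the state $x$. Let $\mathcal Z$ consist of $0$ and the points $|\lambda|<1$ at
which some $\Pi^i(\lambda)$ is singular. This set does not depend on $K$. It is
finite, since Condition~\ref{cond}(i) makes $\Pi^i$ nonsingular on the unit
circle.

\begin{definition}[Regular gain]
A stabilizing gain $K$ is \emph{regular} if $F$ has $n$ distinct eigenvalues, none
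of them in $\mathcal Z$, and if $\Gamma^1x$ and $\Gamma^jx$ are linearly
independent for every eigenvector $x$ of $F$ and every $j\ne1$.
\end{definition}

\begin{theorem}[Linear folk theorem with bounded recall]\label{thm:folk}
There is an integer $\tau=\tau(n,m)$, bounded by a polynomial in $n$ and $m$, such
that every game satisfying Condition~\ref{cond} has the following properties.
\begin{enumerate}
\item The regular gains form an open, dense subset of the stabilizing gains, with
a complement of measure zero.
\item For each regular $K$ there is $\bar\delta<1$ such that, whenever
$\delta^1,\dots,\delta^N\in[\bar\delta,1]$, the gain $K$ is the outcome of a
perfect FNE of the form
\begin{equation}\label{eq:strategy}
u_t=Kx_t+\sum_{k=1}^{\tau}Y_k\,(u_{t-k}-Kx_{t-k}).
\end{equation}
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:folk}. Its idea is to start from a degenerate
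limit in which deviations are punished with infinite gain after a delay. In this
limit all punishments are sent through one common channel of width $\mu<m$.
Conflict of interest lets that channel discipline each player separately. The
response from deviations to inputs then has identically zero determinant, and it
can be approximated by responses whose inverse is a polynomial. A polynomial
inverse is precisely a strategy of the form \eqref{eq:strategy}. The approximation
is in the spirit of the fact that a small perturbation of a singular matrix pencil
can have arbitrary eigenvalues \cite{Wilkinson}. A fixed-point argument then
restores the equilibrium equations exactly.

\begin{corollary}\label{cor}
Suppose that Condition~\ref{cond} holds and $\delta^i=1$ for all $i$. Then
\eqref{eq:are} has stabilizing solutions for the recall $\tau(n,m)$. For every
stabilizing gain $K^\circ$ and every $\varepsilon>0$, some perfect FNE with this
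recall has an outcome $K$ with
$\max_i\|P^i_K-P^i_{K^\circ}\|_2\le\varepsilon$.
\end{corollary}

\begin{proof}
Regular gains are dense, and $P^i_K$ is continuous in $K$.
\end{proof}

The gain $K^\circ$ may be Pareto optimal, or it may come from any stabilizing
profile of individual prediction horizons. It may also be very costly for
everyone. No individual rationality constraint appears, because inputs are
unbounded. An arbitrary common discount factor $\delta$ is covered by applying
the theorem to $(\sqrt\delta A,\sqrt\delta B)$. Stability then means that
$\sqrt\delta\hat F$ is Schur stable.

\sub\section{Excluded Outcomes and Finite-Horizon Strategies}

Theorem~\ref{thm:folk} omits some games and some gains. Both kinds of omission
are necessary.

\begin{theorem}[Excluded outcomes]\label{thm:limits}
Let $\delta^i=1$ for all $i$, and let $K$ be the outcome of an FNE with some finite
recall. Condition~\ref{cond} is not assumed.
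\begin{enumerate}
\item There is no eigenvector $x$ of $F$ for which $\Gamma^1x,\dots,\Gamma^Nx$ are
all nonzero and parallel.
\item If all players have the same cost, then $K$ minimizes it among stabilizing
gains.
\item Suppose that $N=2$ and that, for some $\alpha\in(0,1)$, the gain $K$
minimizes $\alpha J^1+(1-\alpha)J^2$ among stabilizing gains for every $x_0$. Then
$K$ minimizes $J^1$ and $J^2$ separately.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:limits}. Consider a game with identical costs
that meets the assumptions of Proposition~\ref{prop:generic}. By item~2, its only
possible outcome is the optimal gain. After an arbitrarily small change of the
control weights, almost every stabilizing gain becomes an outcome.

The finite-horizon strategy of \cite{HYMM} applies, at each stage, the first
equilibrium action of a $T^i$-stage game with zero terminal cost. It is unaffected
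by the record.

\begin{proposition}[Invertibility removes the record]\label{prop:markov}
\leavevmode
\begin{enumerate}
\item The Riccati iteration with zero terminal cost is well defined for the
extended realization if and only if it is well defined for the original one. The
two give the same finite-horizon strategies.
\item If an FNE with recall $\tau$ has $\det H(P)\ne0$, then $\hat K=[K\ \ 0]$ and
$K$ is an FNE without recall.
\end{enumerate}
\end{proposition}

\begin{proof}
For cost matrices of the form $\diag(P^i,0)$, the matrix $H$ is that of the
original game, and the columns of $g$ that act on the record vanish. The update
preserves this form, which proves item~1.

For item~2, let $\mathcal X$ be the space of extended states whose current state
is zero. It is $\hat A$-invariant, $\hat A$ is nilpotent on it, and
$\hat C\mathcal X=0$. Suppose that $\xi\in\mathcal X$ and $P^i\hat A\xi=0$ for all
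$i$. Then $g(P)\xi=0$, so $\hat K\xi=0$ and $\hat F\xi=\hat A\xi$. Now
\eqref{eq:are} gives $P^i\xi=0$. Induction on the least $k$ with
$\hat A^k\xi=0$ yields $\hat K\mathcal X=0$. Finally, every stabilizing deviation
without recall is admissible in the extended game.
\end{proof}

Hence all genuinely new outcomes in Theorem~\ref{thm:folk} occur at points where
the Riccati map is undefined. No choice of terminal cost turns them into fixed
points of that map. Item~2 resembles the theorem of Bhaskar et al.~\cite{BMM},
where bounded memory and purifiability together force Markov behavior.

\section{A Numerical Example}\label{sec:ex}

Consider two players with $\delta^1=\delta^2=1$ and
\[
x_{t+1}=0.9x_t+u^1_t+u^2_t,\qquad
J^i=\tfrac12\sum_t\bigl[0.11x_t^2+(u^i_t)^2\bigr].
\]
For $\lambda\ne0$, the pair $(x,u^i)$ gives coordinates on both $\E_\lambda$ and
$\E^\lambda$, in which $c^i$ has the matrix $\diag(0.11,1)$. Also
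$(R^{ij})=I_2$. Thus Condition~\ref{cond} holds and $\mathcal Z=\{0\}$.

For $K=\col(k_1,k_2)$, put $f=0.9+k_1+k_2$ and $p_i=(0.11+k_i^2)/(1-f^2)$. Then
$\Gamma^1=\col(k_1+p_1f,\,p_1f)$ and $\Gamma^2=\col(p_2f,\,k_2+p_2f)$. The two
theorems determine the outcomes completely: \emph{$K$ is the outcome of an FNE
with bounded recall if and only if}
\[
0<|f|<1\quad\text{and}\quad k_1k_2+f(p_1k_2+p_2k_1)\ne0 .
\]
For $f=0$, identity \eqref{eq:necessary} below would force $k_1=k_2=0$, which is
impossible.

The Riccati iteration with zero terminal cost is symmetric and reads
$p\mapsto0.11+0.81p(1+p)/(1+2p)^2$. It increases to $p^*\approx0.2129$. The
cooperative gain $k_1=k_2=-0.2$ gives $p_i=0.2$ and lies on the excluded curve.
The nearby gain $k_1=k_2=-0.19$ gives $p_i\approx0.2002$ and is the outcome of a
perfect FNE.

The exclusion of the cooperative gain is due to bounded recall. Introduce the
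unstable auxiliary state $\zeta_{t+1}=2\zeta_t-\frac23(u^1_t-u^2_t)$ with
$\zeta_0=0$, and let $u^1=-x/5+\zeta$ and $u^2=-x/5-\zeta$. The closed-loop matrix
is $\diag(\frac12,\frac23)$. The cost matrix of player~1 and its first-order
condition are
\[
P^1=\begin{bmatrix}1/5&-3/10\\-3/10&9/5\end{bmatrix},\qquad
\bigl[-\tfrac15,\ 1\bigr]+\bigl[1,\ -\tfrac23\bigr]P^1\diag(\tfrac12,\tfrac23)=0 .
\]
Player~2 is symmetric. This is an FNE with exactly the cooperative outcome, but
it weights past inputs more heavily the older they are.

\section{Conclusions}\label{sec:con}

Under Condition~\ref{cond}, and with patient players, a finite record makes almost
every stabilizing gain the outcome of a stationary linear FNE. The set of
infinite-horizon equilibrium outcomes therefore depends on the realization, while
the finite-horizon strategies do not change when the record is added. Our proof
gives no algorithm and no bound on the matrices $Y_k$. It remains to determine the
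outcomes under a prescribed bound on these matrices, which matters when inputs
are observed with noise. The games with conflicting costs that violate
Condition~\ref{cond} are also left open.

\appendix

\section{Trajectories and Auxiliary Lemmas}\label{app:traj}

Fix a stabilizing $K$ and put $v_t=u_t-Kx_t$. We identify a sequence with its
series $v(z)=\sum_tv_tz^t$, and a trajectory with the pair $w=(x_0,v)$. The left
shift is $Sv=(v-v_0)/z$ on sequences and $Sw=(Fx_0+Bv_0,Sv)$ on trajectories. A
sequence $\theta$ also stands for the trajectory $(0,\theta)$. On
$\R^n\oplus\RR^m$, define
\[
\langle w,w'\rangle_i=\sum_{t\ge0}(\delta^i)^tc^i\bigl((x_t,u_t),(x'_t,u'_t)\bigr).
\]
We extend this form bilinearly to complex trajectories and apply it to matrices
column by column. It satisfies
\begin{equation}\label{eq:shift}
\langle z\theta,w\rangle_i=\delta^i\langle\theta,Sw\rangle_i .
\end{equation}
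The transfer matrix from $v$ to $\col((Q^i)^{1/2}y,(R^i)^{1/2}u)$ is
$T^i(z)=\mathsf D^i+z\mathsf C^i(I-zF)^{-1}B$, where
\[
\mathsf C^i=\col\bigl((Q^i)^{1/2}(C+DK),\,(R^i)^{1/2}K\bigr),\qquad
\mathsf D^i=\col\bigl((Q^i)^{1/2}D,\,(R^i)^{1/2}\bigr).
\]
Condition~\ref{cond}(i) says that $T^i(z)$ has full column rank for $0<|z|\le1$.
For $|\lambda|\le1$ outside $\spec F$, the vector $v=u-Kx$ gives coordinates on
$\E_\lambda$ and $\E^\lambda$. In these coordinates $\Pi^i=(T^i)^\sim T^i$.

When $\delta^i=1$, three formulas are available. By Parseval's identity,
\begin{equation}\label{eq:parseval}
\langle\theta,h\rangle_i=\frac1{2\pi\mathrm i}\oint_{|z|=1}h^\sim\Pi^i\theta\,
\frac{dz}z .
\end{equation}
For $|\lambda|<1$ outside $\spec F$ and $b\in\C^m$, the trajectory
$w(\lambda,b)=\bigl((\lambda I-F)^{-1}Bb,\ b/(1-\lambda z)\bigr)$ is an eigenvector
of $S$. Summing its output against that of $\theta$ gives
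\begin{equation}\label{eq:mode}
\langle\theta,w(\lambda,b)\rangle_i=b^\top\Pi^i(\lambda)\theta(\lambda).
\end{equation}
Finally, \eqref{eq:shift} and the definition of $\Gamma^i$ give
\begin{equation}\label{eq:target}
\langle\theta,(x,0)\rangle_i=\sum_{t\ge0}\theta_t^\top\Gamma^iF^tx,
\quad\text{which equals }(\Gamma^ix)^\top\theta(\lambda)\text{ if }Fx=\lambda x .
\end{equation}
For such an eigenvector, $(\Gamma^ix)^\top=(\mathsf C^ix)^\top T^i(\lambda)$
represents the functional $c^i((x,Kx),\cdot)$ on $\E^\lambda$. If $\lambda$ is a
simple eigenvalue, with left eigenvector $\bar x$ normalized by
$\bar x^\top x=1$, then the residue of $\Pi^i$ at $\lambda$ is
$B^\top\bar x(\Gamma^ix)^\top$.

For a matrix $\Theta$ with $m$ columns, $\Theta^i$ denotes the $m_i$ columns of
player $i$.

\begin{lemma}[Verification]\label{lem:verify}
Assume Condition~\ref{cond}(i). Let $\Theta\in\RR^{m\times m}$ satisfy
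$\Theta^{-1}=I-\sum_{k=1}^\tau Y_kz^k$. Suppose that an $S$-invariant subspace
$\mathcal V\subset\RR^m$ contains the columns of $S\Theta$, and that
\begin{equation}\label{eq:orth}
\langle\Theta^i,w\rangle_i=0\qquad(i\in\N,\ w\in\R^n\oplus\mathcal V).
\end{equation}
Then \eqref{eq:strategy} is a perfect FNE with outcome $K$.
\end{lemma}

\begin{proof}
Let $e_t=v_t-\sum_kY_kv_{t-k}$ be the deviation from \eqref{eq:strategy}. Any
initial values $v_{-\tau},\dots,v_{-1}$ can be produced from rest by suitable
$e_{-\tau},\dots,e_{-1}$. Hence, for $t\ge0$, we have $v=v^0+\Theta e$, where
$v^0=\sum_{k=1}^\tau S^k\Theta\,e_{-k}\in\mathcal V$. When $e=0$ the trajectory is
$w^0=(x_0,v^0)$, which tends to zero. Thus $\hat F$ is Schur stable. An empty
record gives $v^0=0$, so the outcome is $K$.

Let only player $i$ deviate, by a sequence $e^i$ that gives it finite cost. Then
$T^iv$ is square summable with the weights $(\delta^i)^t$. By the Smith form over
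$\RR$, the matrix $T^i$ has a rational left inverse whose only possible pole in
the closed unit disc is $0$. So $v$, and then $e=\Theta^{-1}(v-v^0)$, are square
summable with the same weights. The series $\Theta^ie^i=\sum_tz^t\Theta^ie^i_t$
therefore converges in the norm of player $i$. Each term is orthogonal to $w^0$,
by \eqref{eq:shift}, \eqref{eq:orth} and the $S$-invariance of
$\R^n\oplus\mathcal V$. Consequently,
\[
2J^i=\langle w^0,w^0\rangle_i+\langle\Theta^ie^i,\Theta^ie^i\rangle_i
\ge\langle w^0,w^0\rangle_i .\qedhere
\]
\end{proof}

We also use the following \emph{dimension principle}, a standard consequence of
the fiber dimension theorem. Let the sets $\mathcal B_\lambda\subset\C^k$ be
defined by polynomial equations whose coefficients are rational in $\lambda$,
apart from finitely many values of $\lambda$. Suppose that $\mathcal B_\lambda$ is
a proper algebraic subset for every $\lambda$ in an open set
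$\mathbb U\subset\C$, and has codimension at least two for all but finitely many
of these $\lambda$. Then a generic real point lies in no $\mathcal B_\lambda$ with
$\lambda\in\mathbb U$.

\begin{lemma}[Continuous completion]\label{lem:complete}
Let $\Psi_p(z)$ be a real $\mu\times m$ polynomial matrix of degree at most $e$,
where $\mu<m$, depending continuously on a parameter $p$. Suppose that
$\Psi_{p_0}(z)$ has rank $\mu$ for every $z\in\C$, and that the largest degree
$e'\ge1$ of its $\mu\times\mu$ minors is not exceeded for $p$ near $p_0$. Then,
near $p_0$, we have $\Psi_p=\Psi_p(0)V_p$, where $V_p$ is unimodular, continuous in
$p$, of degree at most $\max(e,e')$, and $V_p(0)=I$.
\end{lemma}

\begin{proof}
Rank-deficient $\mu\times(\mu+1)$ matrices have codimension two. After a generic
constant change of columns, the first $\mu+1$ columns of $\Psi_{p_0}$ therefore
have rank $\mu$ everywhere, and the first $\mu$ columns have a determinant of
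degree $e'$. The signed maximal minors $a_0,\dots,a_\mu$ of these $\mu+1$ columns
are coprime, and one of them has degree $e'$. Reducing modulo that minor shows
that $(b_j)\mapsto\sum_ja_jb_j$ maps tuples of degree less than $e'$ onto the
polynomials of degree less than $2e'$. This linear map remains onto near $p_0$.
Hence $\sum_ja_jb_j=1$ has a solution that is continuous in $p$.

Append to $\Psi_p$ the row $(b_0,\dots,b_\mu,0,\dots,0)$ and the last $m-\mu-1$
rows of $I_m$, and undo the change of columns. The result $\tilde V_p$ is
unimodular, with $\Psi_p$ as its first $\mu$ rows. Take
$V_p=\tilde V_p(0)^{-1}\tilde V_p$.
\end{proof}

\section{Proof of Proposition~\ref{prop:generic}}\label{app:generic}

\begin{proof}
Part (i) is preserved, because the permitted changes do not enlarge $\ker R^i$. By
Fubini's theorem it suffices to vary diagonal entries of the weights.

\step{1. Part (ii).}
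Fix $i$. Put $j=i$ if all input dimensions are equal, and $j=1$ otherwise. Let
$s\in\R^\mu$ be the diagonal of $R^{ij}$. Since $(A,B^{-j})$ is controllable, $u^j$
can serve as the first $\mu$ coordinates on both $\E_\lambda$ and $\E^\lambda$.
Then $\Pi^i(\lambda)=\Pi_0(\lambda)+\diag(s,0)$, with $\Pi_0$ independent of $s$.
For every $\lambda$, the leading $\mu\times\mu$ minor is a nonzero polynomial in
$s$.

On the unit circle $\E^\lambda$ is the conjugate of $\E_\lambda$, so (i) makes the
complementary diagonal block nonsingular. That block is thus nonsingular for all
but finitely many $\lambda$. For such $\lambda$, $\det\Pi^i(\lambda)$ is a nonzero
polynomial of degree at most one in each entry of $s$, and so it is squarefree. If
$\rank\Pi^i(\lambda)<\mu\le m-1$, this polynomial and its gradient both vanish,
which happens in codimension at least two. The dimension principle gives (ii).

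\step{2. Part (iii).}
Choose $G_0$ with all square submatrices nonsingular, and let $E_i$ be the first
$m_i$ columns of $I_\mu$. Each requirement in (iii) asks that some minor, which is
homogeneous in the matrices $\Pi^i(0)$, be nonzero. By \eqref{eq:pi0} and scaling,
it holds generically once it holds for some diagonal matrices in place of the
$\Pi^i(0)$. For \eqref{eq:conflict}, use the coordinate projections onto $u^i$.
This involves only the weights $R^{ii}$ and settles the case of equal dimensions.
The remaining requirements hold for generic diagonal matrices, since the range of
$G_0$ is not a coordinate subspace.
\end{proof}

\section{Proof of Theorem~\ref{thm:folk}}\label{app:folk}

\begin{proof}
We take $\delta^i=1$ until Step~7. By Condition~\ref{cond}(iii) and rationality,
there is a finite set $\mathcal Z'\supset\mathcal Z$ with the following property.
At each point of the open unit disc outside $\mathcal Z'$, the matrices
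$\Pi^i(\lambda)$ are invertible and map some $\mu$-dimensional subspace to $N$
different subspaces.

\step{1. Regular Gains.}
The set of regular gains is open and semialgebraic, so it suffices to prove
density. By controllability, any stabilizing gain can be perturbed so that $F$ has
distinct eigenvalues outside $\mathcal Z'$. At such an eigenvalue $\lambda$, the
invertible matrices $\Pi^1(\lambda)$ and $\Pi^j(\lambda)$, $j\ne1$, are not
proportional. The points $\omega\in\E_\lambda$ for which $c^1(\omega,\cdot)$ and
$c^j(\omega,\cdot)$ are dependent on $\E^\lambda$ thus form a finite union of
proper subspaces. Move each pair $(x,Kx)$, where $x$ is an eigenvector, slightly
off these subspaces to a point $(x',u')\in\E_\lambda$, respecting conjugation. The
equations $K'x'=u'$ define a regular gain near $K$. This proves item~1.

From now on $K$ is regular, and $\Pi^i$ is written in the coordinates $v$. For
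$\lambda\in\spec F$, fix an eigenvector $x_\lambda$ and put
$\gamma_{i\lambda}=\Gamma^ix_\lambda$.

\step{2. The Common Channel.}
Let $d=n+3$. Consider the linear space of real $m\times\mu$ polynomial matrices $G$
of degree at most $d$ such that
\begin{equation}\label{eq:Gconstraint}
\gamma_{1\lambda}^\top G(\lambda)=0\qquad(\lambda\in\spec F).
\end{equation}
Put $\Sigma_i=G^\sim\Pi^iG$ and
$\sigma_i(z)=z^{\mu d}\det(zI-F)\det\Sigma_i(z)$. The poles of $\Pi^i$ in the closed
unit disc are simple and have rank-one residues, so $\sigma_i$ is holomorphic
there. We claim that a generic $G$ in this space has the following properties.
\begin{enumerate}
\item[(a)] $G(z)$ has rank $\mu$ for every $z\in\C$, and so does its coefficient
$G_d$ of $z^d$.
\item[(b)] Inequality \eqref{eq:conflict} holds with $G(0)$ in place of $G_0$.
\item[(c)] The product $\sigma_1\cdots\sigma_N$ has only simple zeros in $|z|<1$
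and does not vanish at $0$.
\end{enumerate}
For (a), the value $G(z)$ is unrestricted when $z\notin\spec F$, and loss of rank
has codimension $m-\mu+1\ge2$. When $z\in\spec F$, full rank is compatible with
\eqref{eq:Gconstraint} because $\mu\le m-1$. The dimension principle applies. The
coefficients $G(0)$ and $G_d$ are jointly unrestricted. This gives the rest of (a),
property (b), and
$\sigma_i(0)=\det(-F)\det(G_d^\top\Pi^i(0)G(0))\ne0$.

For (c), first let $0<|\lambda|<1$ with $\lambda\notin\spec F$. The values
$a=G(1/\lambda)$ and $b=G(\lambda)$, together with the derivatives of $G$ at these
two points, are unrestricted. By Condition~\ref{cond}(ii), the polynomial
$f_i(a,b)=\det(a^\top\Pi^i(\lambda)b)$ is nonzero. So generically no $\sigma_i$
vanishes at $\lambda$.

If moreover $\lambda\notin\mathcal Z'$, then $f_i$ is irreducible. Indeed, for $b$
of full rank it is a determinant of independent linear forms in $a$. A proper
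factor would thus have to depend on $b$ alone and vanish only where $b$ loses rank,
which is impossible in codimension two or more. The choice of $\mathcal Z'$ also
ensures that no two $f_i$ are proportional. A common zero of $\sigma_i$ and
$\sigma_j$ at $\lambda$ therefore has codimension two. So does a double zero of
$\sigma_i$: away from the singular locus of $\{f_i=0\}$, the number
$\sigma_i'(\lambda)$ is a nonconstant affine function of the two derivatives of
$G$.

Now let $\lambda\in\spec F$. After a constant change of coordinates, exactly one
vector in our basis of $\E_z$ has a pole at $\lambda$. Multiplying it by
$z-\lambda$ gives a basis that is holomorphic at $\lambda$. Since
$\lambda\notin\mathcal Z$, the function $(z-\lambda)\det\Pi^i(z)$ is nonzero at
$\lambda$. Use coordinates in which $\gamma_{i\lambda}^\top$ is the first coordinate
functional, and put $\Delta_k=\diag(z-\lambda,1,\dots,1)$, of size $k$. By the
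formula for the residue, $\Pi^i\Delta_m$ is holomorphic and invertible at
$\lambda$.

For $i=1$, the matrix $\Delta_m^{-1}G$ is holomorphic at $\lambda$ with an
unrestricted value. So $\Sigma_1$ is holomorphic and generically invertible there,
and $\sigma_1$ has a simple zero. For $i\ne1$, regularity lets us choose
$G(\lambda)$ of rank $\mu$, subject to \eqref{eq:Gconstraint}, so that
$\gamma_{i\lambda}^\top$ annihilates all its columns except the first. Then
$\Delta_m^{-1}G\Delta_\mu$ is holomorphic with rank $\mu$ at $\lambda$. For generic
$G(1/\lambda)$ we obtain $\sigma_i(\lambda)\ne0$. The dimension principle now
proves (c).

Fix such a $G$. On the unit circle $\det\Sigma_i>0$. By the argument principle, the
zero set $\Lambda_i$ of $\sigma_i$ in the disc has exactly $\kappa:=n+\mu d$
elements. The sets $\Lambda_i$ are disjoint, they exclude $0$, and
$\spec F\subset\Lambda_1$.

\step{3. Punishments in the Channel.}
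Let $\Lambda=\bigl(\bigcup_i\Lambda_i\bigr)\setminus\spec F$. For
$\lambda\in\Lambda\cap\Lambda_i$, choose $y_\lambda\ne0$ with
$y_\lambda^\top\Sigma_i(\lambda)=0$, respecting conjugation. Let $\mathcal Y$ be the
space of real functions
\[
\phi=\sum_{\lambda\in\Lambda}\frac{c_\lambda y_\lambda}{1-\lambda z}
\quad\text{with}\quad\phi(z)=O(z^{-d})\ \text{ as }z\to\infty .
\]
The decay imposes $\mu(d-1)$ linear constraints, so
$\dim\mathcal Y\ge(N-1)\kappa+\mu$. We seek a $\mu\times\mu$ matrix $\Phi_i$ with
columns in $\mathcal Y$ such that $\Phi_i(0)=I$ and
\begin{equation}\label{eq:core}
y_\lambda^\top\Sigma_i(\lambda)\Phi_i(\lambda)=0\quad(\lambda\in\Lambda),\qquad
\gamma_{i\lambda}^\top G(\lambda)\Phi_i(\lambda)=0\quad(\lambda\in\spec F).
\end{equation}
Call the equation at $\lambda$ \emph{own} if $\lambda\in\Lambda_i$, and
\emph{foreign} otherwise. The row that multiplies $\Phi_i(\lambda)$ is zero in an
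own equation. It is nonzero in a foreign one, because $\sigma_i(\lambda)\ne0$.
Each column must satisfy $(N-1)\kappa$ real foreign equations.

Put $b_\lambda=G(1/\lambda)y_\lambda$. Let $W_c$ be the space of real trajectories
spanned by all $(x,0)$ and all $w(\lambda,b_\lambda)$, $\lambda\in\Lambda$. By
\eqref{eq:mode} and \eqref{eq:target}, the equations \eqref{eq:core} say that
$G\Phi_i$ is orthogonal to $W_c$ for player $i$.

Suppose that $\phi\in\mathcal Y$ solves the foreign equations and $\phi(0)=0$. Then
$\theta=G\phi/z$ lies in $\RR^m$ and vanishes at infinity, so partial fractions
show that $\theta\in W_c$. It is also orthogonal to $W_c$, because all the points
$\lambda$ are nonzero. Thus $\langle\theta,\theta\rangle_i=0$, and $\phi=0$.
Consequently, the map sending $\phi\in\mathcal Y$ to $\phi(0)$ and the left sides
of the foreign equations is injective. By the dimension bound, it is bijective and
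the decay constraints are independent. In particular, $\Phi_i$ exists.

Let $q=\prod_{\lambda\in\Lambda}(1-\lambda z)$. The residues of $\Phi_i$ have rank
at most one, so $q\det\Phi_i$ is a polynomial. It equals $1$ at $0$ and has degree
at most $(N-1)\kappa$. It vanishes at each of the $(N-1)\kappa$ foreign points.
Hence
\begin{equation}\label{eq:zeros}
q\det\Phi_i\ \text{ has simple zeros on }\ \textstyle\bigcup_{j\ne i}\Lambda_j
\ \text{ and no other zeros.}
\end{equation}

\step{4. Nondegeneracy in the Channel.}
Now let $G$, the pairs $(\lambda,y_\lambda)$ for $\lambda\in\Lambda$, and the
matrices $\Phi_i$ vary near the values just constructed. We keep $G(0)$ fixed,
$\deg G\le d$, $\Phi_i(0)=I$, and the columns of $\Phi_i$ in the corresponding
space $\mathcal Y$. We no longer impose \eqref{eq:Gconstraint} or \eqref{eq:core}.
Since the decay constraints are independent, these data form a smooth manifold.
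Denote its points by $p$ and the base point by $p_0$.

The derivative at $p_0$ of the left sides of \eqref{eq:core} is onto. To see this,
adjust the variables in three stages, each of which leaves the earlier equations
unchanged to first order. Dots denote variations.

First, the equations of player~1 at $\lambda\in\spec F$ have derivative
$\gamma_{1\lambda}^\top\dot G(\lambda)\Phi_1(\lambda)$. These rows can be
prescribed through $\dot G$, since $\Phi_1(\lambda)$ is invertible by
\eqref{eq:zeros}. Second, an own equation at $\lambda\in\Lambda$ has derivative
\[
\bigl(\dot y_\lambda^\top\Sigma_i(\lambda)
+\dot\lambda\,y_\lambda^\top\Sigma_i'(\lambda)\bigr)\Phi_i(\lambda)
+(\text{a term determined by }\dot G).
\]
It can be prescribed through $(\dot\lambda,\dot y_\lambda)$, because $\lambda$ is a
simple zero of $\det\Sigma_i$ and $\Phi_i(\lambda)$ is invertible. Third, the
foreign equations can be prescribed through $\dot\Phi_i$, by the bijection in
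Step~3. The own equations do not involve $\dot\Phi_i$.

\step{5. Approximation by Responses with Polynomial Inverse.}
After a constant change of basis in $\R^\mu$, every $y_\lambda$ is a multiple of
some $\col(1,y'_\lambda)$. Let $h$ be the polynomial vector of degree at most
$|\Lambda|$ with $h(0)=0$ and $h(1/\lambda)=y'_\lambda$. In this basis, set
\[
\Omega=\begin{bmatrix}q&0\\-h&I\end{bmatrix},\qquad
\Omega^{-1}=\begin{bmatrix}1/q&0\\h/q&I\end{bmatrix}.
\]
Then $\Omega(0)=I$ and $\Omega(1/\lambda)y_\lambda=0$. The residue of $\Omega^{-1}$
at $1/\lambda$ has range spanned by $y_\lambda$. Thus
\[
\Psi=\Omega\,[\Phi_1E_1,\dots,\Phi_NE_N]
\]
is a polynomial matrix that is continuous in $p$. Its maximal minors have degree at
most $(N-1)\kappa$.

By (b), each $E_i$ has full column rank, and so $E_1$ is invertible. By
\eqref{eq:zeros}, at $p_0$ the first block of $\Psi$ has a determinant of degree
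exactly $(N-1)\kappa$. This block is singular only at points of $\Lambda_j$ with
$j\ge2$. At such a point it has corank one, while $\Omega\Phi_j$ is invertible. A
small generic change of $E_2,\dots,E_N$ therefore gives $\Psi$ rank $\mu$ on all of
$\C$, and it preserves (b). Fix these $E_i$.

Lemma~\ref{lem:complete}, applied to $G^\top$ and to $\Psi$, gives unimodular
matrices $U$ and $V$, continuous in $p$, with
\[
U(0)=V(0)=I,\qquad G=UG(0),\qquad\Psi=[E_1,\dots,E_N]\,V .
\]
The constant matrix $M=G(0)[E_1,\dots,E_N]$ is independent of $p$, and it is
singular because $\mu<m$. Every singular real $m\times m$ matrix is a product of at
most $m$ real idempotents \cite{Ballantine}, and we may omit identity factors. A
singular idempotent is similar to $\diag(I_s,0)=JJ^\top$, where $J$ has ones in the
first $s$ superdiagonal positions and zeros elsewhere. Hence $M=M_1\cdots M_r$ with
every $M_j$ nilpotent and $r\le2m$.

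Let $G^-=(G(0)^\top G(0))^{-1}G(0)^\top U^{-1}$, a polynomial left inverse of $G$.
Put $\DD_0=I+G(\Omega-I)G^-$. Then $\DD_0$ is polynomial, and
\[
\DD_0(0)=I,\qquad\DD_0^{-1}=I+G(\Omega^{-1}-I)G^-,\qquad
\DD_0^{-1}G=G\Omega^{-1}.
\]
For an integer $k\ge1$ and a real number $\eta$, define $L=rk$ and
\[
X_\eta=\DD_0^{-1}\,U\,(\eta I+z^kM_1)\cdots(\eta I+z^kM_r)\,V .
\]
Since $UMV=G\Psi$, we have
\begin{equation}\label{eq:X0}
X_0=z^L\,G\,[\Phi_1E_1,\dots,\Phi_NE_N].
\end{equation}
For $\eta\ne0$ each factor $\eta I+z^kM_j$ is unimodular. Thus $X_\eta(0)=\eta^rI$,
and \emph{$X_\eta^{-1}$ is a polynomial matrix}.

Write $\mathcal P_L$ for the real polynomial vectors of degree less than $L$. Let
$\mathcal P$ be the sum of $\mathcal P_L$ and the real span of the functions
$b_\lambda/(1-\lambda z)$, $\lambda\in\Lambda$. This space is $S$-invariant. The
poles of $X_\eta$ are simple, and its residue at $1/\lambda$ has range in the span
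of $b_\lambda$. At infinity, $X_0=O(z^L)$ and $X_\eta-X_0=O(z^{L-k+c})$, where
$c=d+\deg G^-+\deg U+\deg V$. The degree bounds in Lemma~\ref{lem:complete} bound
$c$ by a polynomial in $n$ and $m$. Take $k$ equal to that bound. Then
$X_\eta=O(z^L)$, and the columns of $SX_\eta$ belong to $\mathcal P$.

\step{6. Nondegeneracy of the Full System.}
Let $\DD$ be an $m\times m$ polynomial matrix near $I$, of degree at most $L$, with
$\DD(0)=I$. Define
\[
\Theta=\DD^{-1}X_\eta,\qquad\mathcal V=\DD^{-1}\mathcal P .
\]
The identity $\DD\,Sv=S(\DD v)-(S\DD)v_0$ shows that $\mathcal V$ is $S$-invariant
and contains the columns of $S\Theta$. It remains to arrange \eqref{eq:orth}.

Since $F$ is invertible, each $f\in\mathcal P_L$ determines a unique $x(f)$ with
$S^L(x(f),f)=0$. The space $\R^n\oplus\mathcal V$ is spanned by two families:
\begin{enumerate}
\item[(I)] the trajectories $(x(f),\DD^{-1}f)$, for $f\in\mathcal P_L$;
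\item[(II)] the trajectories $(x_\lambda,0)$, for $\lambda\in\spec F$, and
$\bigl((\lambda I-F)^{-1}Bb_\lambda,\ \DD^{-1}b_\lambda/(1-\lambda z)\bigr)$, for
$\lambda\in\Lambda$.
\end{enumerate}
Collect the products $\langle\Theta^i,w\rangle_i$, over all players and over real
bases of these families, in a vector $\rho_\eta(\DD,p)$. By \eqref{eq:X0}, the map
$\rho_0$ is smooth. We claim that $\rho_0(I,p_0)=0$ and that its derivative there
is onto.

Let $\DD=I$ and $\eta=0$. Then $\Theta$ is divisible by $z^L$, so the components of
type (I) vanish for every $p$, by \eqref{eq:shift}. The components of type (II) are
the left sides of \eqref{eq:core}, multiplied by $\lambda^L$ and on the right by
$E_i$. They vanish at $p_0$, and their derivative in $p$ is onto by Step~4. By
block triangularity, it now suffices to show that the derivative of the components
of type (I) with respect to $\DD$ is onto.

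The variation of $\Theta$ is divisible by $z^L$ and contributes nothing. The
variation of the test trajectory is $(0,-\dot\DD f)$. Put
\[
Z=[\Pi^1G\Phi_1E_1,\ \dots,\ \Pi^NG\Phi_NE_N].
\]
By the second group of equations in \eqref{eq:core}, $Z$ is holomorphic in the
closed disc. By (b), $Z(0)$ is invertible. Formula \eqref{eq:parseval} gives the
derivative, for all players together, as
\[
-\sum_{j=0}^{L-1}f_j^\top\cdot
\bigl(\text{coefficient of }z^j\text{ in }z^L\dot\DD^\sim Z\bigr).
\]
Here $z^L\dot\DD^\sim$ is an arbitrary polynomial matrix of degree less than $L$,
and multiplication by $Z$ is invertible modulo $z^L$. The claim follows.

\step{7. Exact Equilibria.}
Restrict $\rho_0$ to a small submanifold through $(I,p_0)$ on which its derivative
is bijective. Then $\rho_0$ maps a compact neighborhood $\mathcal O$ in this
submanifold homeomorphically onto a closed ball centered at zero, of some radius
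$\varepsilon>0$. Let $\rho_{\eta,\delta}$ be the same list of products, computed
with the discount factors $\delta=(\delta^1,\dots,\delta^N)$. All trajectories
involved decay at a uniform exponential rate, so $\rho_{\eta,\delta}$ is jointly
continuous. There are therefore $\eta\ne0$ and $\bar\delta<1$ such that
$\|\rho_{\eta,\delta}-\rho_0\|\le\varepsilon$ on $\mathcal O$ whenever all
$\delta^i\in[\bar\delta,1]$.

The continuous map $y\mapsto y-\rho_{\eta,\delta}(\rho_0^{-1}(y))$ sends the ball
into itself. By Brouwer's theorem it has a fixed point, which gives a zero of
$\rho_{\eta,\delta}$. At this zero, $\eta^{-r}\Theta$ satisfies \eqref{eq:orth}. Its
inverse $\eta^rX_\eta^{-1}\DD$ is polynomial and equals $I$ at $0$. The degree of
this inverse is at most
\[
\deg V^{-1}+(m-1)L+\deg U^{-1}+\deg\DD_0+L,
\]
which is bounded by a polynomial $\tau(n,m)$. Lemma~\ref{lem:verify} proves item~2.
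\end{proof}

\section{Proof of Theorem~\ref{thm:limits}}\label{app:limits}

\begin{proof}
Let $\hat K$ be an FNE with outcome $K$. Then $K$ is stabilizing. Let $\Theta$ be
the transfer matrix from $e=u-\hat K\xi$ to $v=u-Kx$, starting from $\xi_0=0$. It
satisfies $\Theta(0)=I$, and its entries lie in $\RR$ because $\hat F$ is stable.
The entries of $\Theta^{-1}$ also lie in $\RR$. Indeed, $v$ determines $(x,u)$
through the stable matrix $F$, and $e_t$ depends on finitely many values of
$(x,u)$. This is where bounded recall is used.

\step{1. First-Order Conditions.}
Let $\Xi$ be the $i$th block of $H(P)\hat K-g(P)$. Change the gain of player $i$ by
$s\Xi$. For small $|s|$ the closed loop remains stable, and the derivative of $P^i$
at $s=0$ is $2\sum_t(\delta^i)^t(\hat F^t)^\top\Xi^\top\Xi\hat F^t$. It must vanish,
so $\Xi=0$. If $w$ is the equilibrium trajectory from $\xi$, then the vector
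$\Xi\xi$ lists the products $\langle\Theta^i,w\rangle_i$. Taking $\xi=\col(x,0)$ and
using \eqref{eq:target}, we obtain
\begin{equation}\label{eq:necessary}
\sum_{t\ge0}(\Theta^i_t)^\top\Gamma^iF^tx=0\quad\text{for all }x,\qquad
(\Gamma^ix)^\top\Theta^i(\lambda)=0\quad\text{if }Fx=\lambda x .
\end{equation}

\step{2. Item 1.}
If all $\Gamma^ix$ are nonzero multiples of a vector $\gamma\ne0$, then
\eqref{eq:necessary} gives $\gamma^\top\Theta(\lambda)=0$. But $\Theta(\lambda)$ is
invertible for $|\lambda|<1$.

\step{3. Items 2 and 3.}
In item~2 all $\Gamma^i$ are equal. In item~3 the differentiation argument of
Step~1, applied to the weighted cost and the whole gain $K$, gives
$\alpha\Gamma^1+(1-\alpha)\Gamma^2=0$. In both cases each $\Gamma^i$ is a nonzero
scalar multiple of $\Gamma^1$. Consider
\[
\Bigl\{\theta\in\RR^m:\ \sum_t\theta_t^\top\Gamma^1F^t=0\Bigr\}.
\]
This set is an $\RR$-module, since multiplying $\theta$ by $a\in\RR$ multiplies the
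sum on the right by $a(F)$. By \eqref{eq:necessary} it contains every column of
$\Theta$, and hence all of $\Theta\RR^m=\RR^m$. Therefore $\Gamma^i=0$ for every
$i$. The trajectory of any other stabilizing gain has the form $(x_0,0)+\theta$
with $\theta\in\RR^m$. By \eqref{eq:target} the two terms are orthogonal for every
player. Thus $K$ minimizes every player's cost.
\end{proof}

\end{document}
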